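# Online Change Point Detection for Arbitrary Partially Observed Linear Systems with Minimax Optimal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online change point detector should report abrupt changes quickly while rarely raising false alarms. For linear dynamical systems with unknown dynamics, the available finite sample guarantees need the state to be measured, or depend on stability margins and other constants of the system. In this work, we consider all partially observed linear systems with at most $n$ states and $m\le n$ measured signals. We assume nothing about stability, observability, controllability, matrix norms or the initial state. We give a polynomial time test that counts the generalized eigenvalues of two Hankel Gram matrices lying far from one. With probability $1-\delta$ it never raises a false alarm, and it detects a change of spectral magnitude $\Delta$ at time $k$ within
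$$O\Big(\frac{nm+n\log(1+1/\Delta)+\log(k/\delta)}{\Delta^2}\Big)$$
steps, provided the changes are this far apart. We further prove that, for $\Delta\le c/n$, no algorithm can improve either the delay or the spacing by more than a universal constant factor.

## 1 Introduction

In online change point detection (CPD), one watches a data stream and must decide, as the data arrive, whether the mechanism producing them has changed. When that mechanism is a dynamical system, two questions are basic. How soon can a change be detected if the dynamics are unknown both before and after it? How close together can changes be and still be detected?

The classical theory assumes that the pre-change model is known, and is largely asymptotic [2, 3, 4]. Xin, Chiu and Sundaram [1] obtained finite sample guarantees for unknown linear systems with multiple changes, by comparing least squares estimates from a reference window and a test window. They require a fully measured state with bounded second moment and known bounds on the system, and they leave partially observed systems as an open problem. Related work treats vector autoregressions [5, 6, 7], or scalar ARX models in a known compact class with stability conditions [8]. Minimax tests for comparing spectral densities are also available [9, 10], under smoothness and (local) stationarity assumptions. These assumptions do not hold uniformly over systems of a given order, because poles and zeros can lie arbitrarily close to the unit circle, on it, or outside it.

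One could try to identify a partially observed model in each window and compare the two. However, identification guarantees such as [11, 12] exclude explosive systems and depend on how well conditioned the system is, and identification can take exponentially many samples [13]. Another approach compares subspaces extracted from Hankel matrices of the data [14, 15, 16, 17]. Separating such a subspace from the noise calls for a gap in the singular values, which is again a property of the unknown system. To our knowledge, no earlier result gives a delay bound that holds uniformly over all partially observed systems of a given order, or determines how the optimal delay depends on the order.

Our contributions are the following.

- We give a two-window algorithm, in the spirit of [1], that estimates no model. It needs only an upper bound on the order, a tail constant of the standardized noise, and $\delta$. Its false alarm probability over the infinite horizon is at most $\delta$ for every linear system (Theorem 1).
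- We bound its delay in terms of the order, the number of measured signals and the size of the change in the spectrum. No other property of the system appears (Theorem 2). The result covers unstable systems, linear feedback, sub-Gaussian noise and changes in the noise covariance.
- We prove lower bounds on the delay and on the time needed between changes (Theorem 3). For small changes they match Theorem 2 in all parameters at once, including the logarithms.

Several ingredients are classical. Linear combinations of outputs that cancel the state are the parity relations of Chow and Willsky [18]. Generalized eigenvalues are a standard tool for comparing covariances of independent samples, including in CPD [19]. Lemma 2 is a finite form of Szegő's theorem, related to the fact that Toeplitz matrices with rational symbols are low rank perturbations of circulants [20]. The lower bounds use the second moment method [21] and a blocking argument from [3]. The new observation is that parity relations need not be known or estimated. They fill all but $n$ dimensions, so a statistic that *counts* eigenvalues cannot be moved by more than $O(n)$ by anything else.

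## 2 Mathematical Notation and Terminology

The symbols $'$ and $^*$ denote the transpose and the conjugate transpose, and $\mathrm i$ is the imaginary unit. We write $[a;b]$ for vertical stacking, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

For a Hermitian matrix or form $M$, let $\operatorname{pos}(M)$ be its number of positive eigenvalues. This is the largest dimension of a subspace on which $M$ is positive definite. Hence restricting $M$ to a subspace of codimension $j$ lowers $\operatorname{pos}(M)$ by at most $j$. For positive semidefinite $P,Q$ of size $d$ and $s>0$, define
$$\nu_s(P,Q)=\operatorname{pos}(Q-e^sP)+\operatorname{pos}(P-e^sQ).$$
No vector makes both forms positive, so $\nu_s\le d$. If $P,Q\succ0$, then $\nu_s(P,Q)$ is the number of eigenvalues $\lambda$ of $P^{-1}Q$ with $|\log\lambda|>s$.

## 3 Problem formulation and algorithm

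We study the system
$$x_{k+1}=A_kx_k+B_kw_k,\qquad y_k=C_kx_k+D_kw_k,\qquad k\ge0,\tag{1}$$
where $x_k\in\mathbb R^n$ is hidden, $y_k\in\mathbb R^m$ is observed, and $w_k\in\mathbb R^r$ is white noise with identity covariance. The *mode* $\Theta_k=(A_k,B_k,C_k,D_k)$ is deterministic, unknown and unrestricted. The dimension $r$ is unknown and $x_0$ is arbitrary. Since the state can be padded with zeros, $n$ is only an upper bound on the order, and we take $n\ge m$.

The vector $y_k$ collects all measured signals, including any measured random input. The model of [1] is the case in which $y_k$ consists of the state and the input. A linear controller is covered by including its state in $x_k$, and so are offsets, trends and sinusoidal disturbances.

A time $k\ge1$ is a *change point* if $\Theta_k\ne\Theta_{k-1}$. The matrices of a partially observed system are not identifiable, so we measure a change through the spectrum. For a mode $\Theta=(A,B,C,D)$, let
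$$G(z)=D+C(zI-A)^{-1}B,\qquad \Phi(\omega)=G(e^{\mathrm i\omega})G(e^{\mathrm i\omega})^*.$$
The *spectrum* $\Phi$ is defined for all but finitely many $\omega\in[0,2\pi)$, whether or not $A$ is stable. It may be singular or non-integrable.

**Definition 1 (Magnitude of a Change).** For a change between modes with spectra $\Phi_0$ and $\Phi_1$, let
$$\mu(s)=\frac1{2\pi}\int_0^{2\pi}\nu_s(\Phi_0(\omega),\Phi_1(\omega))\,d\omega,\qquad \Delta^2=\sup_{0<s\le1}s^2\mu(s).$$
We call $\Delta$ the magnitude of the change.

Thus, if the power in some direction changes by a factor above $e^s$, $s\le 1$, on a fraction $\mu$ of the frequencies, then $\Delta^2\ge\mu s^2$. We have $\Delta=0$ exactly when $\Phi_0=\Phi_1$. Section 5 relates $\Delta$ to transfer functions, to the parameter distance in [1], and to the Kullback–Leibler rate.

Fix a window length $N$ and a depth $L\le N$, and let $Y_t=[y_t;\dots;y_{t+L-1}]$. The *Gram matrix* of the window $\{a,\dots,a+N-1\}$ is
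$$H=\frac1N\sum_{t=a}^{a+N-L}Y_tY_t'\in\mathbb R^{mL\times mL}.$$
At time $k$, let $H^{ref}$ be the Gram matrix of the reference window $\{k-2N+1,\dots,k-N\}$. Let $H^{test}$ be that of the test window $\{k-N+1,\dots,k\}$. For $\eta\in(0,1)$, define
$$\kappa=9m+1+\log\Big(1+\frac{4L}n\Big)+\frac1n\log\frac6\eta,\qquad \gamma(N,L,\eta)=20\,b\sqrt{\frac{L\kappa}N}.\tag{2}$$
Here $b$ is the tail constant in Assumption 1 below, which equals $2$ for Gaussian noise.

---

**Algorithm 1** Online Change Point Detection by Eigenvalue Counting

**Input:** false alarm probability $\delta\in(0,1)$, order bound $n$, tail constant $b$.

1. Set $S=-1$.
2. For $k=0,1,2,\dots$, observe $y_k$ and do the following.
   - Call a pair $(N,L)$ of powers of two *admissible* if $2N\le k-S$ and $\gamma=\gamma(N,L,\delta/(k+1)^4)\le1$.
   - If $\nu_\gamma(H^{ref},H^{test})>14n$ for some admissible pair, raise an alarm and set $S=k$.

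---

The condition $2N\le k-S$ says that both windows come after the last alarm. The condition $\gamma\le1$ implies $mL\le N$.

**Definition 2 (Sufficiently Separated Change Points).** Let $k_1<k_2<\cdots$ be the change points and $\Delta_1,\Delta_2,\dots$ their magnitudes. With $C_0=10^7$, set
$$N_i=\Big\lceil C_0b^2\,\frac{nm+n\log(1+1/\Delta_i)+\log(k_i/\delta)}{\Delta_i^2}\Big\rceil,\tag{3}$$
and let $k_0=N_0=0$. The change points are *sufficiently separated* if $k_i-k_{i-1}\ge N_i+N_{i-1}$ for all $i\ge1$.

**Remark 1.** Step $k$ computes the inertia of $O(\log^2k)$ symmetric matrices of size at most $k$, so it takes polynomially many arithmetic operations. Imposing $N\le N_{\max}$ bounds the memory and the cost per step. Theorem 1 is then unchanged, and Theorem 2 holds when $N_i\le N_{\max}$.

A bound on the order cannot be dispensed with. Every finite record is the noise-free output of some time-invariant system of high order. An algorithm with false alarm probability $\delta$ for all orders therefore raises an alarm with probability at most $\delta$ on every record.

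## 4 Finite Sample Analysis of Algorithm 1

Section 4.1 collects the lemmas, three of which are proved in the appendix, and Section 4.2 contains the theorems. Our only assumption, in force throughout, concerns the standardized noise.

**Assumption 1.** There is a known $b\ge1$ such that, for every stack $w=[w_0;\dots;w_k]$, every real symmetric $Q$ and every $x>0$,
$$\mathbb P\big(|w'Qw-\operatorname{tr}Q|>b(\|Q\|_F\sqrt x+\|Q\|x)\big)\le2e^{-x}.\tag{4}$$

Independent standard Gaussian noise satisfies (4) with $b=2$ (see [22, Example 2.12]). By the Hanson–Wright inequality [23], noise with independent, centered, unit variance coordinates of sub-Gaussian norm at most $K$ satisfies it with $b=O(K^2)$. If $w$ satisfies (4) and $UU'=I$, then so does $Uw$, because $U'QU$ has the same trace and norms as $Q$.

### 4.1 Intermediate results

Fix a mode $(A,B,C,D)$ and a depth $L$. To a vector $p=[p_0;\dots;p_{L-1}]$ we associate the row polynomial $p(z)=\sum_jp_j'z^j$. The *parity space* is
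$$\mathcal K=\Big\{p\in\mathbb R^{mL}:\ \sum_{j=0}^{L-1}p_j'CA^j=0\Big\}.$$
Its codimension is at most $n$, however large $L$ is. Let $g_0=D$ and $g_l=CA^{l-1}B$ for $l\ge1$. Let $\mathcal T$ be the block lower triangular matrix with blocks $g_{i-j}$, $0\le j\le i<L$. Put $\Gamma=\mathcal T\mathcal T'$ and $W_t=[w_t;\dots;w_{t+L-1}]$.

**Lemma 1.** *Let $p\in\mathcal K$ and $f=\mathcal T'p$. Then $p(z)G(z)=f(z)$. If the mode is active at times $t,\dots,t+L-1$, then $p'Y_t=f'W_t$.*

*Proof.* We have $Y_t=[C;CA;\dots;CA^{L-1}]x_t+\mathcal TW_t$, which gives the second claim. For large $|z|$, $G(z)=\sum_{l\ge0}g_lz^{-l}$. For $j\ge0$, the coefficient of $z^j$ in $p(z)G(z)$ is $\sum_{i\ge j}p_i'g_{i-j}=f_j'$. For $j<0$ it is $(\sum_ip_i'CA^i)A^{-j-1}B=0$. Hence the two rational functions coincide. $\square$

The next lemma shows that a change in the spectrum produces a number of outlying eigenvalues proportional to $L$. The error term depends only on the order.

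**Lemma 2.** *Consider two modes, indexed by $0$ and $1$, and regard $\Gamma_0,\Gamma_1$ as forms on $\mathcal K_0\cap\mathcal K_1$. For all $L\ge1$ and $s>0$,*
$$\nu_s(\Gamma_0,\Gamma_1)\ge L\mu(s)-4n.$$

*Proof.* Complexifying a real symmetric form does not change its inertia, so we allow complex $p$. Let $\omega_l=\theta+2\pi l/L$ and $z_l=e^{\mathrm i\omega_l}$ for $0\le l<L$, where $\theta$ is such that no $z_l$ is an eigenvalue of $A_0$ or $A_1$.

Let $p$ lie in the complexification of $\mathcal K_0\cap\mathcal K_1$. By Lemma 1, $p(z)G_i(z)$ is a polynomial of degree less than $L$ with coefficient vector $\mathcal T_i'p$. The discrete Parseval identity therefore gives
$$p^*\Gamma_ip=\frac1L\sum_{l=0}^{L-1}p(z_l)\Phi_i(\omega_l)p(z_l)^*,\qquad i=0,1.\tag{5}$$

The right side of (5) defines a form on all of $\mathbb C^{mL}$. The evaluation map $p\mapsto(p(z_l))_l$ is invertible, and in these coordinates both forms are block diagonal. On $\mathbb C^{mL}$ their count $\nu_s$ thus equals $\sum_l\nu_s(\Phi_0(\omega_l),\Phi_1(\omega_l))$. Restricting to a subspace of codimension at most $2n$ lowers each of the two terms of $\nu_s$ by at most $2n$. Hence
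$$\nu_s(\Gamma_0,\Gamma_1)\ge\sum_{l=0}^{L-1}\nu_s(\Phi_0(\omega_l),\Phi_1(\omega_l))-4n.$$
Averaging over $\theta\in[0,2\pi/L)$ completes the proof. $\square$

The following two lemmas control the sampling error. The first is the innovations representation [24], in a form that allows unstable and singular systems. It removes the dependence on the noise dimension $r$.

**Lemma 3.** *For every mode $(A,B,C,D)$ there are $\tilde B\in\mathbb R^{n\times m}$ and $\tilde D\in\mathbb R^{m\times m}$ such that $(A,\tilde B,C,\tilde D)$ has the same spectrum.*

**Lemma 4.** *Let $v_0,\dots,v_{N-1}\in\mathbb R^d$, with $d\le m$, be random vectors whose stack satisfies (4). Let $V_t=[v_t;\dots;v_{t+L-1}]$, and suppose $\gamma=\gamma(N,L,\eta)\le1$. With probability at least $1-\eta$, there is a subspace of $\mathbb R^{dL}$ of codimension at most $3n$ on which*
$$e^{-\gamma/2}\|f\|^2\le\frac1N\sum_{t=0}^{N-L}(f'V_t)^2\le e^{\gamma/2}\|f\|^2.$$

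Together they show that the Gram matrix of any system concentrates outside $O(n)$ directions.

**Lemma 5.** *Suppose a single mode is active throughout a window of length $N$ with Gram matrix $H$, and $\gamma=\gamma(N,L,\eta)\le1$. With probability at least $1-\eta$, there is a subspace $\mathcal K^\circ\subseteq\mathcal K$, of codimension at most $3n$ in $\mathcal K$, such that*
$$e^{-\gamma/2}p'\Gamma p\le p'Hp\le e^{\gamma/2}p'\Gamma p\qquad\text{for all }p\in\mathcal K^\circ.\tag{6}$$

*Proof.* Shift time so that the window starts at $0$, and let $w\in\mathbb R^{rN}$ be its stacked noise. If $r\le m$, apply Lemma 4 to $w$. By Lemma 1, the preimage of the resulting subspace under the map $p\mapsto\mathcal T'p$ on $\mathcal K$ satisfies (6).

Now let $r>m$. List the variables $p'Y_t$ for $p$ in a basis of $\mathcal K$ and $0\le t\le N-L$. By Lemma 1, this list equals $Fw$ for a deterministic matrix $F$. By Lemma 1 and Parseval's identity, the entry of $FF'$ indexed by $(p,t)$ and $(q,u)$ is
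$$\frac1{2\pi}\int_0^{2\pi}p(e^{\mathrm i\omega})\Phi(\omega)q(e^{\mathrm i\omega})^*e^{\mathrm i\omega(t-u)}\,d\omega.$$

The mode in Lemma 3 has the same $\mathcal K$ and the same $\Phi$. Its corresponding matrices $\tilde F$ and $\tilde{\mathcal T}$ therefore satisfy $\tilde F\tilde F'=FF'$, and $\|\tilde{\mathcal T}'p\|^2=p'\Gamma p$ on $\mathcal K$. It follows that $F$ equals $[\tilde F\ \ 0]$ times an orthogonal matrix. That is, $F=\tilde FU$ with $UU'=I_{mN}$.

The vector $v=Uw$ satisfies (4), and $p'Y_t=(\tilde{\mathcal T}'p)'V_t$ for all $p\in\mathcal K$. Apply Lemma 4 to $v$ with $d=m$, and take the preimage as before. $\square$

Call a window *regular* if the conclusion of Lemma 5 holds for it. For regular windows, the behavior of the test is a matter of counting dimensions.

**Lemma 6.** *Suppose each of the reference and test windows has a single mode and is regular.*

*(a) If the two modes are equal, then $\nu_\gamma(H^{ref},H^{test})\le14n$.*

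*(b) For any two modes and any $s\ge2\gamma$, we have $\nu_\gamma(H^{ref},H^{test})\ge L\mu(s)-16n$.*

*Proof.* Index the reference window by $0$ and the test window by $1$. The subspace $\mathcal V=\mathcal K_0^\circ\cap\mathcal K_1^\circ$ has codimension at most $6n$ in $\mathcal K_0\cap\mathcal K_1$.

(a) Here $\mathcal V$ has codimension at most $7n$ in $\mathbb R^{mL}$. By (6), both $H^{test}-e^\gamma H^{ref}$ and $H^{ref}-e^\gamma H^{test}$ are nonpositive on $\mathcal V$. Each therefore has at most $7n$ positive eigenvalues.

(b) By Lemma 2, the restrictions of $\Gamma_0,\Gamma_1$ to $\mathcal V$ satisfy $\nu_s\ge L\mu(s)-4n-12n$. If $p\in\mathcal V$ and $p'\Gamma_1p>e^sp'\Gamma_0p$, then (6) gives
$$p'H^{test}p>e^{s-\gamma/2}p'\Gamma_0p\ge e^{s-\gamma}p'H^{ref}p\ge e^\gamma p'H^{ref}p.$$
The same holds with the windows exchanged. Hence each positive subspace counted by $\nu_s$ on $\mathcal V$ is a positive subspace for the corresponding term of $\nu_\gamma(H^{ref},H^{test})$. $\square$

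The last lemma supplies changes that are hard to detect. Let $\mathbb P_\infty$ be the law under which the $y_k$ are independent $\mathcal N(0,I_m)$. For a constant $c_0$, put
$$\Lambda=\begin{cases}m+\log\dfrac1{n\Delta^2},&n\Delta^2\le c_0,\\[1mm]1,&\text{otherwise.}\end{cases}$$

**Lemma 7.** *There are universal constants $c_0,c>0$ with the following property. Let $n\ge2$, $0<\Delta^2\le c_0/2$ and $\delta\le1/100$. Let $T,N,k^*$ be positive integers with*
$$N\le c\,\frac{n\Lambda+\log(T/\delta)}{\Delta^2}.\tag{7}$$
*Then there is a distribution over systems (1), with Gaussian noise and stable modes, such that:*

*(i) Each system has exactly two change points, $k^*$ and $k^*+N$, both of magnitude at least $\Delta$.*

*(ii) Before $k^*$, the output of each system has the same law as under $\mathbb P_\infty$.*

*(iii) The averaged output law $\bar{\mathbb P}$ satisfies $\mathbb E_\infty[(d\bar{\mathbb P}/d\mathbb P_\infty)^2]\le(T/\delta)^{1/4}$.*

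### 4.2 Main results: False alarms, true alarms and optimality

**Theorem 1 (Probability of False Alarm).** *For every system (1), there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for all $k$. If Algorithm 1 raises an alarm at time $k$ with window length $N$, then $\{k-2N+2,\dots,k\}$ contains a change point. This change point is later than the previous alarm.*

*Proof.* Consider all triples $(k,N,L)$ with $2N\le k+1$ and $\gamma(N,L,\delta/(k+1)^4)\le1$. Let $\mathcal E$ be the event that, for every such triple, each of its two windows that has a single mode is regular. This family of windows is deterministic, and each $k$ contributes at most $(k+1)^2/4$ triples. Lemma 5 and a union bound give
$$\mathbb P(\mathcal E^c)\le\sum_{k\ge1}\frac{\delta}{2(k+1)^2}\le\delta.$$

On $\mathcal E$, Lemma 6(a) shows that a pair $(N,L)$ cannot trigger an alarm if the mode is constant on $\{k-2N+1,\dots,k\}$. The last claim follows from admissibility. $\square$

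**Theorem 2 (Probability of True Alarm).** *On the same event $\mathcal E$, the following statements hold, with $N_i$ given by (3).*

*(a) Suppose $k_i-k_{i-1}\ge N_i$, and the next change point, if there is one, is at least $N_i$ steps after $k_i$. Unless an alarm was raised in $\{k_i-N_i,\dots,k_i-1\}$, an alarm is raised in $\{k_i,\dots,k_i+N_i-1\}$.*

*(b) If the change points are sufficiently separated, then each set $\{k_i,\dots,k_i+N_i-1\}$ contains exactly one alarm, and there are no other alarms.*

*Proof.* (a) Write $\Delta=\Delta_i$. Choose $s\in(0,1]$ such that $\mu=\mu(s)$ satisfies $s^2\mu\ge\Delta^2/2$. Then $\Delta^2/2\le\mu\le m\le n$. Let $L$ be the power of two in $(30n/\mu,60n/\mu]$, and let $N$ be the power of two in $(N_i/2,N_i]$.

Consider the time $k=k_i+N-1$. Its reference window lies in the old mode and its test window lies in the new mode. Since $k+1\le2k_i$,
$$\begin{aligned}n\kappa&\le n\big(9m+1+\log(1+480/\Delta^2)\big)+\log(96k_i^4/\delta)\\&\le21\big(nm+n\log(1+1/\Delta)+\log(k_i/\delta)\big).\end{aligned}$$
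Consequently,
$$\gamma^2=\frac{400b^2L\kappa}N\le\frac{96000\,b^2s^2\,n\kappa}{\Delta^2N_i}\le\frac{s^2}4.$$

If no alarm was raised in $\{k_i-N_i,\dots,k-1\}$, the pair $(N,L)$ is admissible at time $k$. By Lemma 6(b), its statistic is at least $L\mu-16n>14n$, so an alarm is raised at time $k$.

(b) Suppose the first $i-1$ alarms lie in the first $i-1$ sets. By separation, they all precede $k_i-N_i$. By Theorem 1, the next alarm cannot precede $k_i$. By (a), it lies in the $i$th set. This proves the claim by induction. If there is a last change point, Theorem 1 rules out any alarm after the one it causes. $\square$

We now show that (3) cannot be improved for small changes, regardless of computational cost.

**Theorem 3 (Lower Bounds on Delay and Separation).** *Let $n,\Delta,\delta,T,N$ satisfy the conditions of Lemma 7. Let $\hat k$ be the first alarm time of any online algorithm, possibly randomized, with $\mathbb P_\infty(\hat k<\infty)\le\delta$.*

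*(a) If $N\le\sqrt T$, there is a system with Gaussian noise, stable modes and a single change point $k^*\in[T,2T]$ of magnitude at least $\Delta$, for which $\mathbb P(\hat k<k^*+N)\le1/5$.*

*(b) Suppose (7) holds with $T=1$. For every $k^*\ge1$, there is a system with Gaussian noise, stable modes and change points $k^*$ and $k^*+N$, both of magnitude at least $\Delta$, for which $\mathbb P(\hat k<\infty)\le1/5$.*

*Proof.* By Lemma 7(iii) and the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\bar{\mathbb P}(E)\le(T/\delta)^{1/8}\,\mathbb P_\infty(E)^{1/2}.\tag{8}$$

For (b), this gives $\bar{\mathbb P}(\hat k<\infty)\le\delta^{3/8}<1/5$. Some system in the mixture obeys the same bound.

For (a), consider the disjoint blocks of length $N$ starting at $T+jN$, $0\le j<\lceil\sqrt T\rceil$. Under $\mathbb P_\infty$, one of them contains $\hat k$ with probability at most $\delta/\sqrt T$. Let $k^*\le2T$ be its first time step. Lemma 7(ii) and (8) give
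$$\bar{\mathbb P}(\hat k<k^*+N)\le\delta+\delta^{3/8}<1/5.$$
Choose a system that obeys this bound and delete its second change point, which does not affect the event. $\square$

**Remark 2. Interpretation of Theorems 2 and 3.** Take Gaussian noise and $\Delta\le c_1/n$, where $c_1$ is a small universal constant. Then $\Lambda\ge m+\log(1+1/\Delta)$. For changes near a late time $T$, the minimax delay is therefore of order
$$\frac{nm+n\log(1/\Delta)+\log(T/\delta)}{\Delta^2}.$$
The same expression without $\log T$ is necessary for the time between changes. A shorter excursion can go unnoticed forever, even if the nominal model is known exactly.

**Discussion of the three terms.** The hard changes add about $n/2$ narrow resonances to white noise. The term $nm$ is the price of not knowing their directions, and $n\log(1/\Delta)$ is the price of not knowing their frequencies. The last term pays for the confidence level and the unknown change time. Since the hard systems are stable, instability and poor conditioning do not increase the minimax delay by more than a constant factor.

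**Discussion of larger changes.** The bounds do not match exactly outside the range $\Delta\le c_1/n$. They are within a factor $O(\log n)$ when $n\Delta^2\le c_0$, and within a factor $O(m+\log n)$ for all $\Delta^2\le c_0/2$. The numerical constants have not been optimized and are conservative.

## 5 Examples

We evaluate $\Delta$ in three settings.

**A change in a transfer function.** Let $y=[u;y^o]$, where $u$ is a measured white input with covariance $\sigma_u^2I$, and $y^o=P_i(z)u+v$ in mode $i$. The plants $P_i$ may be unstable, and $v$ is generated by the remaining noise coordinates. Suppose that, on a fraction $\mu$ of the frequencies, $\|P_1-P_0\|\ge d>0$ and the spectrum of $v$ is at most $\sigma_v^2I$ in both modes. Then
$$\Delta^2\ge\frac\mu4\min\Big(1,\frac{\sigma_ud}{\sigma_v}\Big)^2.$$

To see this, fix such a frequency and take unit vectors $\alpha,\beta$ with $\beta^*(P_1-P_0)=\bar d\alpha^*$ and $\bar d\ge d$. Let $\pi_i\le\sigma_v^2$ be the power of $\beta^*v$ in mode $i$. By symmetry, assume $\pi_1\ge\pi_0$. The combination $\beta^*(y^o-P_0u)+(\sigma_v/\sigma_u)\alpha^*u$ has power $\sigma_v^2+\pi_0$ in mode 0 and $(\sigma_v+\sigma_u\bar d)^2+\pi_1$ in mode 1. The ratio exceeds $1+x\ge e^{x/2}$, where $x=\min(1,\sigma_ud/\sigma_v)$.

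**The fully observed model of [1].** Here $y=[x;u]$, the noise and input variances are $\sigma_w^2$ and $\sigma_u^2$, and $M_i=[A_i\ B_i]$ has norm at most $b_\Theta$. Then
$$\Delta\ge\frac d{\sqrt3},\qquad d=\frac{\|M_1-M_0\|}{K},\qquad K=(1+b_\Theta)^2+\frac{\sigma_w^2}{\sigma_u^2}.$$

Indeed, with $a_i=e^{\mathrm i\omega}[I\ 0]-M_i$, the matrix $\Psi_i=\sigma_w^2\Phi_i^{-1}$ equals $a_i^*a_i+\operatorname{diag}(0,\sigma_w^2\sigma_u^{-2}I)$ and has norm at most $K$. The difference $\Psi_1-\Psi_0$ is a trigonometric polynomial of degree one, and its $e^{-\mathrm i\omega}$ coefficient has norm $dK$. This coefficient is an average, with unimodular weights, of the values at any three equally spaced frequencies. Hence $\|\Psi_1-\Psi_0\|\ge dK$ on at least a third of the circle. At those frequencies $\nu_d(\Phi_0,\Phi_1)=\nu_d(\Psi_0,\Psi_1)\ge1$, because $1-d<e^{-d}$. Finally, $d\le1/2$.

Every change considered in [1] is thus covered. Algorithm 1 does not exploit full observation, however, and in this special case its bound is quadratic in the dimension, whereas that of [1] is roughly linear.

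**The Kullback–Leibler rate.** Consider stable Gaussian modes with $0\prec e^{-1}\Phi_0\preceq\Phi_1\preceq e\Phi_0$. Let $\lambda_j(\omega)$ be the eigenvalues of $\Phi_0^{-1}\Phi_1$. The Kullback–Leibler rate is $\mathcal I=\frac1{4\pi}\int\sum_j(\lambda_j-1-\log\lambda_j)\,d\omega$. We have $x^2/3\le e^x-1-x\le x^2$ for $|x|\le1$, and
$$\Delta^2\le\frac1{2\pi}\int\sum_j\log^2\lambda_j\,d\omega=\int_0^12s\mu(s)\,ds\le\int_0^12s\min\Big(m,\frac{\Delta^2}{s^2}\Big)ds.$$
Therefore
$$\frac{\Delta^2}6\le\mathcal I\le\frac{\Delta^2}2\log\frac{em}{\Delta^2}.$$
Up to one logarithm, $\Delta^2$ is the information rate that governs the optimal delay when both modes are known [3].

## 6 Conclusion

We showed that changes in the spectrum of any partially observed linear system can be detected online, in polynomial time, with a delay that does not depend on stability or conditioning. For small changes the delay is minimax optimal up to a universal constant. Three questions remain. The exact rate for $\Delta\gg1/n$ is not determined. Changes that preserve the spectrum are not covered, although in unstable systems they can be visible through transients. Finally, our model includes random inputs and linear feedback, but not nonlinear or adaptive controllers.

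## Appendix

### A.1 Auxiliary results

We use three standard facts.

**(F1)** The unit ball of a real normed space of dimension $d$ has a $1/4$-net with at most $9^d$ points. The supremum of a real bilinear form over pairs from the ball is at most twice its maximum over pairs from the net.

**(F2)** A finite block Toeplitz matrix with blocks taken from an absolutely summable sequence $(Q_\tau)$ has norm at most $\sup_\omega\|\sum_\tau Q_\tau e^{\mathrm i\omega\tau}\|$.

**(F3)** Let $\mathcal L_R$ be the density of $\mathcal N(0,I+R)$ with respect to $\mathcal N(0,I)$. If $0\preceq R,\tilde R\preceq I/2$, then under $\mathcal N(0,I)$,
$$\mathbb E[\mathcal L_R\mathcal L_{\tilde R}]=\det(I-R\tilde R)^{-1/2}\le\exp(\operatorname{tr}R\tilde R).$$
The equality is a Gaussian integral. The inequality holds because the eigenvalues of $R\tilde R$ lie in $[0,1/4]$.

### A.2 Proof of Lemma 3

The transfer function depends only on the observable part of the Kalman decomposition. We may therefore assume that $(A,C)$ is observable, and afterwards pad $\tilde B$ with zeros.

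Run the mode from $x_0=0$ with standard Gaussian noise, and let $P_t=\operatorname{Cov}(x_t\mid y_0,\dots,y_{t-1})$. Conditioning $x_{t+1}$ additionally on $w_0$ reduces its covariance from $P_{t+1}$ to $P_t$, so the sequence is nondecreasing. By observability, for $t\ge n$ the state $x_t$ is a fixed linear function of the preceding $n$ outputs and the preceding $n$ noise vectors. Hence $P_t$ is bounded, and it converges to some $P$.

Let $M=[B;D][B;D]'$, $J=[A;C]$ and $E=[I_n;0]$. Given $y_0,\dots,y_{t-1}$, the vector $[x_{t+1};y_t]$ has covariance $M+JP_tJ'$. Given also $y_t$, it has covariance $EP_{t+1}E'$. Conditioning on an $m$-dimensional Gaussian vector subtracts a positive semidefinite matrix of rank at most $m$. Such matrices form a closed set, so in the limit
$$M+JPJ'-EPE'=[\tilde B;\tilde D][\tilde B;\tilde D]'$$
for a real matrix $[\tilde B;\tilde D]$ with $m$ columns.

Put $Z=[C(zI-A)^{-1}\ \ I_m]$ with $z=e^{\mathrm i\omega}$. Then $\Phi=ZMZ^*$ and $ZJ=zZE$. Since $|z|=1$, we get $Z(JPJ'-EPE')Z^*=0$, so the two spectra agree. $\square$

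### A.3 Proof of Lemma 4

Take $M$ consecutive vectors of the sequence and replace all others by zero. Let $R=\sum_{t\in\mathbb Z}V_tV_t'$ for this truncated sequence. We first show that, with probability at least $1-\eta/3$,
$$\text{fewer than }n\text{ eigenvalues of }R-MI\text{ exceed }a_M\text{ in modulus,}\tag{9}$$
where $a_M=4b\sqrt{ML\kappa}+24bL\kappa$.

*Step 1: circulant embedding.* The $(i,j)$ block of $R-MI$ is $c_{i-j}$, where $c_\tau=\sum_tv_{t+\tau}v_t'-M\mathbf 1\{\tau=0\}I$. Define the taper
$$h(\tau)=2\Big(1-\frac{|\tau|}{2L}\Big)_+-\Big(1-\frac{|\tau|}L\Big)_+.$$
It takes values in $[0,1]$, equals $1$ for $|\tau|\le L$, and vanishes for $|\tau|\ge2L$. Let $\omega_l=2\pi l/(4L)$ for $0\le l<4L$, and let $\hat h(\omega)=\sum_\tau h(\tau)e^{\mathrm i\omega\tau}$. The function $\hat h$ is twice one Fejér kernel minus another. Both kernels are nonnegative and sum to $4L$ over any translate of the grid $(\omega_l)$. Hence
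$$\sum_l|\hat h(\omega-\omega_l)|\le12L\qquad\text{for all }\omega.\tag{10}$$

The matrix $R-MI$ is a principal submatrix of the symmetric block circulant with the $4L$ blocks $h(\tau)c_\tau$, $-2L<\tau\le2L$. The eigenvalues of that circulant are those of the Hermitian matrices $F_l=\sum_\tau h(\tau)c_\tau e^{-\mathrm i\omega_l\tau}$.

If (9) fails, then by interlacing the $F_l$ together have at least $n$ eigenvalues of modulus above $a_M$. Select $n$ of them, with $n_l$ coming from $F_l$. Let $U_l\in\mathbb C^{d\times n_l}$ hold corresponding orthonormal eigenvectors. Let $\tilde U_l$ hold the same vectors multiplied by the signs of their eigenvalues. Then
$$Z(U,\tilde U):=\operatorname{Re}\sum_l\operatorname{tr}(U_l^*F_l\tilde U_l)>na_M.\tag{11}$$

*Step 2: a fixed pair.* Fix $(n_l)$ with $\sum_ln_l=n$, and deterministic $U,\tilde U$ with $\|U_l\|,\|\tilde U_l\|\le1$. Put $X_l=\tilde U_lU_l^*$ and $\hat X_\tau=\sum_lX_le^{-\mathrm i\omega_l\tau}$. Then $\|X_l\|\le1$ and $\sum_l\|X_l\|_F^2\le n$.

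We can write $Z=v'Qv-\operatorname{tr}Q$, where $v$ stacks the $M$ vectors. Here $Q$ is the symmetric part of the real part of the block Toeplitz matrix whose $(t,t+\tau)$ block is $h(\tau)\hat X_\tau$. Parseval's identity gives $\|Q\|_F^2\le4MLn$. Fact (F2) and (10) give $\|Q\|\le12L$. Applying (4) with $x=n\kappa$, we obtain
$$\mathbb P(Z>na_M/2)\le2e^{-n\kappa}.$$

*Step 3: union bound.* There are $\binom{4L+n-1}n\le(e(1+4L/n))^n$ choices of $(n_l)$. For each choice, $U$ and $\tilde U$ range over the unit ball of a real normed space of dimension $2dn$, with norm $\max_l\|U_l\|$. By (F1), inequality (11) forces $Z>na_M/2$ at one of at most $9^{4dn}\le e^{9mn}$ pairs of net points. By (2), the total probability is at most $\eta/3$. This proves (9).

*Step 4: edge terms.* Apply (9) to the whole sequence, to its first $L$ vectors, and to its last $L$ vectors. Call the resulting matrices $R$, $R^{first}$ and $R^{last}$. The terms of $R$ with $t<0$ also occur in $R^{first}$, and those with $t>N-L$ also occur in $R^{last}$. Hence
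$$R-R^{first}-R^{last}\preceq\sum_{t=0}^{N-L}V_tV_t'\preceq R.$$

Since $b\ge1$ and $\kappa\ge10$, we have $L+a_L\le26bL\kappa$. With probability at least $1-\eta$, there are at most $3n$ exceptional eigenvectors in total. Every unit vector $f$ orthogonal to them satisfies
$$\Big|\frac1N\sum_{t=0}^{N-L}(f'V_t)^2-1\Big|\le4b\sqrt{\frac{L\kappa}N}+\frac{76bL\kappa}N\le0.2\gamma+0.19\gamma^2\le0.39\gamma.$$
For $\gamma\le1$ we have $e^{-\gamma/2}\le1-0.39\gamma$ and $1+0.39\gamma\le e^{\gamma/2}$, which completes the proof. $\square$

### A.4 Proof of Lemma 7

We use two constructions. In both, $y_k=e_k+C_kx_k$, where $(e_k)$ is standard Gaussian white noise independent of the state, and $C_k=0$ outside the block $\{k^*,\dots,k^*+N-1\}$. This gives (ii). The outputs in the block have law $\mathcal N(0,I+R)$ for some $R\succeq0$ and are independent of the other outputs.

Let $\chi$ be the second moment in (iii). If $\|R\|\le1/2$, then (F3) gives $\chi\le\mathbb E\exp(\operatorname{tr}R\tilde R)$, where a tilde denotes an independent draw of the system. Note that $e\le(T/\delta)^{1/4}$, so the bound $\chi\le e$ is always sufficient.

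**Case 1: $n\Delta^2\le c_0$.**

*Construction.* Set
$$q=\lfloor n/2\rfloor,\quad \ell=\frac\pi{2q+1}\ge\frac1q,\quad C_1=125000,\quad\epsilon=\frac{C_1\Delta^2}q,\quad\rho=1-\epsilon.$$
For small $c_0$ we have $\epsilon\le\min(1,\ell)/2$. For $j=1,\dots,q$, independently draw $\theta_j$ uniformly from $[(2j-1)\ell,2j\ell]$ and $u_j$ uniformly from the unit sphere of $\mathbb R^m$. The $2q$ points $\pm\theta_j$ are $\ell$-separated on the circle.

The state consists of $q$ independent planar oscillators, each stationary with identity covariance. The transition matrix of the $j$th is $\rho$ times the rotation by $\theta_j$. Its first coordinate $\xi_{j,k}$ has autocovariance $\rho^{|\tau|}\cos(\theta_j\tau)$. In the block, let
$$y_k=e_k+\sqrt{\epsilon/60}\,\sum_ju_j\xi_{j,k}.$$
The spectrum of this mode is
$$\Phi_1(\omega)=I+\frac1{120}\sum_{j,\pm}g(\omega\pm\theta_j)u_ju_j',\qquad g(\omega)=\frac{\epsilon(1-\rho^2)}{\epsilon^2+4\rho\sin^2(\omega/2)}.$$

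Let $\phi(\omega)=\epsilon^2/(\epsilon^2+|\omega|^2)$, where $|\omega|$ is the distance to $2\pi\mathbb Z$. Then $\phi\le g\le10\phi$. By separation,
$$\sum_{j,\pm}\phi(\omega\pm\theta_j)\le2+2\sum_{i\ge1}\Big(\frac\epsilon{i\ell}\Big)^2\le3.\tag{12}$$
Fact (F2) now gives $\|R\|\le1/4$.

Within distance $\epsilon$ of each $\pm\theta_j$, the largest eigenvalue of $\Phi_1$ is at least $1+1/240>e^{1/250}$. Hence $\mu(1/250)\ge2q\epsilon/\pi\ge q\epsilon/2$. The squared magnitude is therefore at least $q\epsilon/C_1=\Delta^2$, which proves (i).

*Overlap of two draws.* Put $X=\max(N\epsilon,1)$ and $\zeta=\rho^2e^{\mathrm i\omega}$. Summing geometric series gives
$$\sum_{|\tau|<N}(N-|\tau|)\rho^{2|\tau|}e^{\mathrm i\omega\tau}=\frac{N(1-\rho^4)}{|1-\zeta|^2}-2\operatorname{Re}\frac{\zeta(1-\zeta^N)}{(1-\zeta)^2}\le\frac{80X\phi(\omega)}{\epsilon^2},$$
where we used $1-\rho^4\le4\epsilon$ and $|1-\zeta|^2\ge(\epsilon^2+|\omega|^2)/10$. Writing each product of cosines as a half sum, we obtain
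$$\operatorname{tr}R\tilde R\le x\sum_{j=1}^q\sum_{l,\pm}\frac{\phi(\theta_j\pm\tilde\theta_l)}3(u_j'\tilde u_l)^2,\qquad x=\frac X{30}.\tag{13}$$
By (12), for each $j$ the weights $\phi/3$ sum to at most one. In particular, $\log\chi\le qx$.

For a second bound, condition on the tilded variables. The $q$ outer terms of (13) are then independent. Let $\psi(x)=\mathbb E\exp(x(u_1'\tilde u_1)^2)$. By convexity, the exponential of the $j$th term has expectation at most
$$1+\frac{\psi(x)}3\,\mathbb E_{\theta_j}\sum_{l,\pm}\phi(\theta_j\pm\tilde\theta_l).$$
The translates of the interval of $\theta_j$ by the points $\pm\tilde\theta_l$ do not overlap. The last expectation is therefore at most $\ell^{-1}\int_{-\pi}^{\pi}\phi\le\pi q\epsilon$. Multiplying over $j$ and using $2q^2\epsilon\le C_1n\Delta^2$, we conclude that
$$\log\chi\le\min\{qx,\ C_1n\Delta^2\psi(x)\}.\tag{14}$$

*Conclusion of Case 1.* Clearly $\psi(x)\le e^x$. The even moments of $u_1'\tilde u_1$ are at most those of $\mathcal N(0,1/m)$, so also $\psi(x)\le(1-2x/m)^{-1/2}$ for $x<m/2$.

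If $X\le\max\{m,\log(1/(n\Delta^2))\}$, these bounds give $\psi(x)\le2(n\Delta^2)^{-1/2}$. Then (14) yields $\log\chi\le2C_1\sqrt{c_0}\le1$ for small $c_0$.

Otherwise $X=N\epsilon>\Lambda/2$, and $n\Lambda\le6qX$ because $n\le3q$. By (7),
$$qX=C_1N\Delta^2\le C_1c\,\big(6qX+\log(T/\delta)\big).$$
For $c\le1/(12C_1)$, this gives $qX\le\frac16\log(T/\delta)$. The first bound in (14) then proves (iii).

**Case 2: $n\Delta^2>c_0$.**

If $n\le\log(T/\delta)$, then $N\le2c\log(T/\delta)/\Delta^2$. Since $2\Delta^2\le c_0$, the construction of Case 1 with two states applies, provided $c\le1/(24C_1)$. (Case 1 did not use $n\ge m$.)

It remains to treat $N\le2cn/\Delta^2$. Let $\epsilon=4\Delta^2$ and $\rho=1-\epsilon$. In the block, add to the first coordinate of $e_k$ the output of the filter $(2\epsilon/(z-\rho))^n$, driven by independent white noise. Take $x_0=0$ and $B_k=0$ outside the block, so that the filter starts from rest at time $k^*$.

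For $|\omega|\le\epsilon$, the squared gain of the filter is at least $2^n\ge4$. Hence $\mu(1)\ge\epsilon/\pi\ge\Delta^2$, which proves (i).

The impulse response is $h_t=(2\epsilon)^n\binom{t-1}{n-1}\rho^{t-n}$ for $t\ge n$, and zero before. With $\beta=(2\epsilon)^n\binom Nn$, we have
$$\sum_{t\le N}h_t\le\beta,\qquad\max_{t\le N}h_t\le\frac{\beta n}N,\qquad\beta\le\Big(\frac{2e\epsilon N}n\Big)^n\le(16ec)^n\le2^{-n}.$$
Therefore $\|R\|\le\beta^2\le1/2$ and $\operatorname{tr}R\le N\sum_{t\le N}h_t^2\le n\beta^2$. Thus $\log\chi\le\operatorname{tr}R^2\le n\beta^4\le1$, which proves (iii). $\square$
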